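\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
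\newcommand{\cR}{\mathcal{R}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\ts}{\widetilde{\sigma}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Value of Foresight for Semilinear Stochastic Hamilton--Jacobi--Bellman Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much a controller gains by seeing, $h$ units of time in advance, the noise $W$ that drives the random coefficients of a control problem. The setting is that of the semilinear stochastic Hamilton--Jacobi--Bellman (SHJB) equation: the diffusion is uncontrolled, a second, unforeseen noise is nondegenerate, and the data have bounded spatial derivatives but are only measurable in $(t,\omega)$. For almost every initial state, we expand the gain in terms of the solution $(v,\psi)$ of the equation without foresight and the matrix $\Gamma=D_x(\psi+\sigma^\top D_xv)$. If the Hamiltonian $H$ has bounded second derivatives in the gradient variable, the gain is $\frac h2\bE^*\int_0^T\tr(\Gamma^\top D_p^2H\,\Gamma)\,dt+o(h)$, and policy iteration followed by one modified improvement step attains it up to $o(h)$. For nonsmooth $H$ the gain is $\cK\sqrt h+o(\sqrt h)$, and we identify $\cK$ and decide when it vanishes. When $W$ enters the state additively, we bound the gain for all $h$ with sharp constants that depend neither on the dimension nor on the ellipticity. In that case, for smooth $H$, we also obtain an exact formula for the value of perfect foresight.
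\end{abstract}

\section{Introduction}

On a complete probability space $(\Omega,\cF,\bP)$, consider independent Wiener processes $W$ and $\tW$ on $[0,\infty)$, of dimensions $m$ and $\widetilde m$. Let $\bF^W=(\cF^W_t)$ be the augmented filtration generated by $W$ and by an initial $\sigma$-field $\cF_0^W$ independent of $(W,\tW)$. Fix $T>0$ and a compact metric space $A$. A controller steers
\begin{equation}\label{eq:state}
dX_t=b^{\alpha_t}(t,X_t)\,dt+\sigma(t,X_t)\,dW_t+\ts(t,X_t)\,d\tW_t,\qquad X_0=x\in\bR^d,
\end{equation}
and earns $\int_0^Tf^{\alpha_t}(t,X_t)\,dt+G(X_T)$. All coefficients may be random and adapted to $\bF^W$, and $\ts\ts^\top$ is uniformly positive; see Assumption \ref{ass:data}. Put
\[
H(t,x,p):=\max_{a\in A}\big(b^a\cdot p+f^a\big)(t,x),\qquad
\cM(u,\chi):=\tr\Big[\tfrac12\big(\sigma\sigma^\top+\ts\ts^\top\big)D_x^2u+D_x\chi\,\sigma^\top\Big],
\]
and fix a measurable maximizer $\ba(t,x,p)$. The problem is governed by Peng's SHJB equation \cite{Peng}
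\begin{equation}\label{eq:SHJB}
-dv=\big[\cM(v,\psi)+H(t,x,D_xv)\big]dt-\psi\cdot dW_t,\qquad v(T,\cdot)=G.
\end{equation}

Molla and Qiu \cite{MQ} solve \eqref{eq:SHJB} by policy iteration. Two features of their work suggest the question studied here. First, each iteration computes a martingale field $\psi^n$, which the improvement step does not use. Second, their analysis absorbs the controlled drift by a change of measure in $\tW$ alone, and such a change of measure remains available when the control anticipates $W$. We therefore ask:
\begin{quote}
\emph{What is it worth to observe $W$ a time $h$ in advance, and can the answer be read off from $(v,\psi)$?}
\end{quote}

For $h\in[0,\infty]$ define $\bG^h=(\cG^h_t)$ by
\[
\cG^h_t:=\cF^W_{t+h}\vee\cF^{\tW}_t,
\]
write $\bF=(\cF_t)$ for $\bG^0$, and let $\cA_h$ be the set of $A$-valued $\bG^h$-progressive processes. For $h>0$ the process $W$ is not a $\bG^h$-semimartingale, so we interpret \eqref{eq:state} weakly. From now on $X=X^x$ denotes the uncontrolled process
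\begin{equation}\label{eq:ref}
dX_t=\sigma(t,X_t)\,dW_t+\ts(t,X_t)\,d\tW_t,\qquad X_0=x.
\end{equation}
A subscript $t$ on a coefficient means evaluation at $(t,X_t)$; thus $b_t^a=b^a(t,X_t)$ and $H_t(q)=H(t,X_t,q)$. With $\ts^+:=\ts^\top(\ts\ts^\top)^{-1}$, set
\[
\frac{d\bP^\alpha}{d\bP}:=\exp\Big(\int_0^T\ts_t^+b_t^{\alpha_t}\cdot d\tW_t-\frac12\int_0^T|\ts_t^+b_t^{\alpha_t}|^2dt\Big),
\]
and define the gain functional and the \emph{value with foresight $h$} by
\begin{equation}\label{eq:V}
J(x;\alpha):=\bE^\alpha\Big[\int_0^Tf_t^{\alpha_t}dt+G(X_T)\Big],\qquad V(h,x):=\sup_{\alpha\in\cA_h}J(x;\alpha).
\end{equation}
Under $\bP^\alpha$ the process $X$ is a weak solution of \eqref{eq:state} with a forward integral against $W$; see Section \ref{sec:change}. The function $V$ is nondecreasing in $h$. It runs from $V(0,x)=\bE\,v(0,x)$ to the value $V(T,x)$ of a controller who knows the whole path of $W$.

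\subsection{Main Results}

The results are stated in terms of
\begin{equation}\label{eq:objects}
\zeta:=\psi+\sigma^\top D_xv,\qquad p_t:=D_xv(t,X_t),\qquad \Gamma_t:=D_x\zeta(t,X_t)\in\bR^{d\times m},\qquad \alpha^*_t:=\ba(t,X_t,p_t).
\end{equation}
The control $\alpha^*$ is optimal without foresight. We write $\bP^*$ for $\bP^{\alpha^*}$, $\bE^*$ for its expectation, and $\nu$ for the standard Gaussian measure on $\bR^m$. Algorithm \ref{alg} appends to the scheme of \cite{MQ} one improvement step that uses $\psi^n$.

\begin{algorithm}[ht]
\caption{Policy Iteration with a Foresight Step}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} a foresight $h>0$, an integer $n\ge0$, and a constant policy $a^0$.
\State \textbf{Step 1 (Policy iteration without foresight):} For $j=0,\dots,n$, solve
\begin{equation}\label{eq:linear}
-dv^j=\big[\cM(v^j,\psi^j)+b^{a^j}\cdot D_xv^j+f^{a^j}\big]dt-\psi^j\cdot dW_t,\qquad v^j(T,\cdot)=G,
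\end{equation}
and put $a^{j+1}(t,x):=\ba(t,x,D_xv^j(t,x))$.
\State \textbf{Step 2 (Extrapolation):} Put $\widehat v(t,x):=v^n(t,x)+(\psi^n+\sigma^\top D_xv^n)(t,x)\cdot(W_{t+h}-W_t)$.
\State \textbf{Step 3 (Improvement):} Output $\alpha_t^{n,h}:=\ba\big(t,X_t,D_x\widehat v(t,X_t)\big)$.
\end{algorithmic}
\end{algorithm}

The first theorem assumes that $D_pH$ is $L$-Lipschitz in $p$ (Assumption \ref{ass:smooth}), which holds under the hypotheses of \cite{MQ}. We say that $H$ \emph{has second directional derivatives} if the limit
\[
H''(t,x,p;u):=\lim_{\eps\downarrow0}2\eps^{-2}\big[H(t,x,p+\eps u)-H(t,x,p)-\eps D_pH(t,x,p)\cdot u\big]
\]
always exists.

\begin{thm}\label{thm:smooth}
Let Assumptions \ref{ass:data} and \ref{ass:smooth} hold. Then $V(h,x)-V(0,x)\le Ch$ for all $h\ge0$ and $x\in\bR^d$, where $C$ depends only on $K,L,\gamma,T$ and the dimensions. For almost every $x$, the following hold as $h\downarrow0$.
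\begin{enumerate}
\item[(i)] We have
\begin{equation}\label{eq:smoothing}
V(h,x)-V(0,x)=\bE^*\int_0^T\!\!\int_{\bR^m}\big[H_t(p_t+\sqrt h\,\Gamma_ty)-H_t(p_t)\big]\nu(dy)\,dt+o(h).
\end{equation}
If $H$ has second directional derivatives, then
\begin{equation}\label{eq:I}
\lim_{h\downarrow0}\frac{V(h,x)-V(0,x)}{h}=\cI(x):=\frac12\,\bE^*\int_0^T\!\!\int_{\bR^m}H_t''(p_t;\Gamma_ty)\,\nu(dy)\,dt.
\end{equation}
For $H$ twice differentiable in $p$, this reads $\cI(x)=\frac12\bE^*\int_0^T\tr\big[\Gamma_t^\top D_p^2H_t(p_t)\Gamma_t\big]dt$.
\item[(ii)] The output of Algorithm \ref{alg} satisfies $\sup_{n\ge\log(1/h)}\big(V(h,x)-J(x;\alpha^{n,h})\big)=o(h)$.
\end{enumerate}
\end{thm}

Without Assumption \ref{ass:smooth}, foresight can break ties between optimal actions, and the order of the gain can change. Let $A_t^*$ be the set of maximizers of $a\mapsto b_t^a\cdot p_t+f_t^a$, and put
\begin{equation}\label{eq:gbar}
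\bar g_t(q):=\int_{\bR^m}\max_{a\in A_t^*}\,b_t^a\cdot(\Gamma_ty+q)\,\nu(dy),\qquad q\in\bR^d.
\end{equation}

\begin{thm}\label{thm:rough}
Let Assumption \ref{ass:data} hold. Then $V(h,x)-V(0,x)\le C\sqrt h$ for all $h\ge0$ and $x\in\bR^d$, where $C$ depends only on $K,\gamma,T$ and the dimensions. For almost every $x$,
\[
\lim_{h\downarrow0}\frac{V(h,x)-V(0,x)}{\sqrt h}=\cK(x):=\bE\,U_0,
\]
where $(U,Z,\tZ)$ is the square-integrable $\bF$-adapted solution of the backward SDE (BSDE)
\begin{equation}\label{eq:U}
U_t=\int_t^T\bar g_s\big((\ts_s^+)^\top\tZ_s\big)ds-\int_t^TZ_s\cdot dW_s-\int_t^T\tZ_s\cdot d\tW_s.
\end{equation}
Moreover, $\cK(x)=0$ if and only if, $dt\otimes\bP$-a.e., $\Gamma_t^\top(b_t^a-b_t^{a'})=0$ for all $a,a'\in A_t^*$.
\end{thm}

The constants $C$ given by our proofs blow up as the ellipticity constant $\gamma$ tends to zero. When $\sigma$ does not depend on $x$, this dependence can be removed by differentiating $V$ at every $h$. In that case put $S_t:=\int_0^t\sigma(s)\,dW_s$. For $r\ge0$, define the \emph{$r$-shifted problem} by the following replacements:
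\begin{itemize}
\item $W_t$ and $\cF_t^W$ become $W^r_t:=W_{t+r}-W_r$ and $\cF^W_{t+r}$;
\item $\sigma$ becomes $0$;
\item $b,f,\ts$ are evaluated at $(t,x+S_t)$, and $G$ at $x+S_T$.
\end{itemize}
This problem has its own SHJB equation, with a solution $(v^{(r)},\psi^{(r)})$. Let $\cI_r$ be its coefficient \eqref{eq:I}, in which $\Gamma$ is now given by $D_x\psi^{(r)}$. Finally, let $\beta$ be a bound for $|b|$, let $L_b,L_f,L_G,L_{\ts}$ be Lipschitz constants in $x$ of $b,f,G,\ts$, and put
\[
\kappa:=L_b+\tfrac12L_{\ts}^2,\qquad\Lambda:=e^{\kappa T}(L_G+TL_f).
\]

\begin{thm}\label{thm:additive}
Let Assumption \ref{ass:data} hold, and suppose that $\sigma$ does not depend on $x$. Let $r,h\ge0$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass:smooth}, for every $x$,
\begin{equation}\label{eq:sharp1}
V(r+h,x)-V(r,x)\le\tfrac12L\Lambda^2h.
\end{equation}
If in addition $H$ has second directional derivatives, then
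\begin{equation}\label{eq:curve}
V(h,\cdot)=V(0,\cdot)+\int_0^h\cI_s\,ds\qquad\text{in }L^1_{\rm loc}(\bR^d).
\end{equation}
\item[(ii)] Without Assumption \ref{ass:smooth}, for every $x$,
\begin{equation}\label{eq:sharp2}
V(r+h,x)-V(r,x)\le\beta\Lambda\sqrt{Th}\,\big(1+L_be^{\kappa T}\sqrt{Th}\big)^2.
\end{equation}
\end{enumerate}
Neither \eqref{eq:sharp1} nor \eqref{eq:sharp2} remains true in general if its right-hand side is multiplied by a constant smaller than one.
\end{thm}

With $h=T$, identity \eqref{eq:curve} is an exact formula for the value of perfect foresight. Since \eqref{eq:sharp1} and \eqref{eq:sharp2} do not involve $\gamma$, they extend to degenerate $\ts$, including $\ts=0$ (Corollary \ref{cor:degenerate}).

\subsection{Literature, contributions, and organization of the paper}

Both ends of the curve $h\mapsto V(h,x)$ have been studied extensively. The case $h=0$ goes back to Peng \cite{Peng}, and the relevant Sobolev theory can be found in \cite{DuMeng,DQT}. The policy iteration of \cite{MQ} extends the Markovian analysis of Kerimkulov, \v Si\v ska and Szpruch \cite{KSS}; see \cite{GGKTZ} for recent rates with deterministic coefficients. The case $h=T$ belongs to pathwise control \cite{LS,BM}. The gap between the two is usually handled by duality: one looks for a penalty that makes foresight worthless \cite{BP,DB,Rogers,BSS}. Bank, Dause, de Feo and Friz \cite{BDFF} recently developed such a duality for random coefficients. Our concern is the size of the gap when there is no penalty.

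Finite foresight has been analysed in particular models. These include linear-quadratic preview control \cite{Tomizuka}, the frontrunner of Bank, Dolinsky and R\'asonyi \cite{BDR}, and the stopping problems of Bayraktar and Zhou \cite{BZ} and of Ernst, Rogers and Zhou \cite{ERZ}, from whom we borrow the phrase ``value of foresight''. These are the closest predecessors of our question. Related subjects are insider trading \cite{PK} and the optimization of a filtration \cite{GZ}.

We know of no earlier expansion in $h$ for a general class of nonlinear control problems, even with deterministic coefficients, where $\Gamma=D_x(\sigma^\top D_xv)$. The obvious way to bound the gain is to replay a foresighted control with delay $h$. That argument needs a modulus of continuity of the coefficients in time, and none is assumed here. We use instead the fact that the gradient $p$ is a semimartingale, however rough the coefficients are in $(t,\omega)$. The main steps are an exact formula for the effect of foresight on this gradient with the Hamiltonian term frozen (Proposition \ref{prop:eta}), an averaging argument for the nonlinear equation (Theorem \ref{thm:gradient}), and a continuous interpolation of filtrations.

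Several ingredients are classical: the BSDE approach to weak control \cite{EPQ}, the link between $D_xv$ and the adjoint equation \cite{Peng}, Malliavin integration by parts \cite{Nualart}, and Moreau regularization. The extremal example for \eqref{eq:sharp2} rests on the square-root growth of the variation of a bounded martingale, which is familiar from repeated games \cite{MZ}.

Section \ref{sec:prelim} collects the assumptions and tools. Section \ref{sec:analysis} expands the optimal gradient and proves the three theorems. Section \ref{sec:conclusion} records what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $|\cdot|$ for Euclidean and Frobenius norms. For $\varphi:\bR^d\to\bR^l$, the matrix $D_x\varphi\in\bR^{d\times l}$ has entries $\partial_i\varphi_j$. For a process $u$ on $[0,T]$, put
\[
\|u\|_k:=\Big(\bE\Big(\int_0^T|u_t|^2dt\Big)^{k/2}\Big)^{1/k}.
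\]
The space $\cH_h^k$ consists of the $\bG^h$-progressive processes with $\|u\|_k<\infty$. Conditional expectations of processes are understood as optional projections. We also put
\[
N_t^h:=h^{-1/2}(W_{t+h}-W_t).
\]
This vector is $\cG_t^h$-measurable, has law $\nu$, and is independent of $\cF_t$.

Let $\varrho(x):=(1+|x|^2)^{-d}$. For $j=0,1,2$, let $H^j_\varrho$ be the weighted Sobolev space with norm $\|u\|_{(j)}:=\|\varrho u\|_{H^j(\bR^d)}$. Let $\cL^2(H^j_\varrho)$ be the space of $\bF^W$-predictable fields with $\bE\int_0^T\|u(t)\|_{(j)}^2dt<\infty$. We fix jointly measurable versions of all fields and of their weak derivatives.

\subsection{Assumptions and Auxiliary Results}

\begin{ass}\label{ass:data}
The coefficients $b,f,\sigma,\ts$ are $\bF^W$-predictable and $G$ is $\cF_T^W$-measurable. There are constants $K,\gamma>0$ such that:
\begin{enumerate}
\item[(i)] $b,f,G$ and their first derivatives in $x$ are continuous in $(x,a)$; the quantities $|b|$, $|D_xb|$, $|D_xf|$ and $|D_xG|$ are at most $K$; and
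$\bE\big[|G(0)|^4+\int_0^T\max_a|f^a(t,0)|^4dt\big]<\infty$;
\item[(ii)] $\sigma$ and $\ts$ are $C^2$ in $x$ and, together with their first two derivatives, are bounded by $K$;
\item[(iii)] $\ts\ts^\top\ge\gamma I_d$.
\end{enumerate}
\end{ass}

\begin{ass}\label{ass:smooth}
The map $p\mapsto H(t,x,p)$ is differentiable, and its gradient is $L$-Lipschitz.
\end{ass}

Assumption \ref{ass:data} is in force throughout, except that Corollary \ref{cor:degenerate} drops (iii). Assumption \ref{ass:smooth} is used only where stated.

\begin{rmk}
Both assumptions follow from those of \cite{MQ}. There the maximizer is Lipschitz in the gradient and $b$ is Lipschitz in $a$. Hence $p\mapsto b^{\ba(t,x,p)}(t,x)$ is a Lipschitz selection of the subdifferential of the convex function $H(t,x,\cdot)$, which gives Assumption \ref{ass:smooth}. In the example of \cite{MQ} the maximizer is a projection onto a ball, so $H$ also has second directional derivatives.
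\end{rmk}

\subsubsection{Well-posedness of the SHJB Equation}

\begin{lem}\label{lem:BSPDE}
Let $F\in\cL^2(H^0_\varrho)$ and $g\in L^2(\cF_T^W;H^1_\varrho)$. The equation
\[
-du=[\cM(u,\chi)+F]\,dt-\chi\cdot dW_t,\qquad u(T)=g,
\]
has a unique solution $(u,\chi)\in\cL^2(H^2_\varrho)\times\cL^2(H^1_\varrho)$ with $u$ continuous in $H^1_\varrho$. For every $t$,
\begin{equation}\label{eq:L2}
\bE\|u(t)\|_{(1)}^2+\bE\int_t^T\big(\|u\|_{(2)}^2+\|\chi\|_{(1)}^2\big)ds\le C\,\bE\Big[\|g\|_{(1)}^2+\int_t^T\|F\|_{(0)}^2ds\Big].
\end{equation}
Equations \eqref{eq:SHJB} and \eqref{eq:linear} are uniquely solvable in the same class.
\end{lem}

Without the weight, the linear statement is the $L^2$-theory of super-parabolic backward SPDEs \cite{DuMeng,DQT}, which allows additional terms in $u$, $D_xu$ and $\chi$ with bounded coefficients. Multiplication by $\varrho$ creates only such terms, because $|D_x\varrho|+|D_x^2\varrho|\le C\varrho$. The last assertion follows from \eqref{eq:L2} by Picard iteration, since $H$ is $K$-Lipschitz in $p$. The initial $\sigma$-field affects neither this theory nor the BSDE estimates used below, as martingale representation still holds.

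\subsubsection{The Uncontrolled Flow}

By \cite[Section 4.6]{Kunita}, equation \eqref{eq:ref} generates a flow of $C^1$-diffeomorphisms. Its Jacobian matrix $\Phi=\Phi^x$ solves
\[
d\Phi_t=\sum_k(D_x\sigma_t^k)^\top\Phi_t\,dW_t^k+\sum_k(D_x\ts_t^k)^\top\Phi_t\,d\tW_t^k,\qquad\Phi_0=I_d,
\]
where the superscript $k$ on a matrix denotes its $k$-th column. All moments of $\sup_t(|\Phi_t|+|\Phi_t^{-1}|)$ are bounded uniformly in $x$. For each ball $B$, the supremum of $|X_t^x|+|\Phi_t^x|+|(\Phi_t^x)^{-1}|$ over $[0,T]\times B$ has moments of all orders. We write $\Phi^{-\top}$ for $(\Phi^{-1})^\top$.

\begin{lem}\label{lem:flow}
\begin{enumerate}
\item[(i)] For each ball $B$ there is a random variable $S_B$, with moments of all orders, such that every measurable random field $u$ satisfies
\begin{gather}
\int_B|u(t,X_t^x)|^2dx\le S_B\|u(t)\|_{(0)}^2,\qquad t\in[0,T],\label{eq:comp1}\\
\int_B\|u(\cdot,X^x)\|_{3/2}^{3/2}\,dx\le C_B\Big(\bE\int_0^T\|u(t)\|_{(0)}^2dt\Big)^{3/4}.\label{eq:comp2}
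\end{gather}
\item[(ii)] Let $\varphi$ be an $\cF_T^W$-measurable random $C^1$ function with uniformly bounded gradient and $\varphi(0)\in L^2$. For every bounded $\bG^\infty$-progressive process $u$ and every $s\le T$,
\begin{equation}\label{eq:ibp}
\bE\Big[\varphi(X_s)\int_0^T\ts_t^+u_t\cdot d\tW_t\Big]=\bE\int_0^su_t\cdot\Phi_t^{-\top}\Phi_s^\top D_x\varphi(X_s)\,dt.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
A change of variables gives \eqref{eq:comp1} with $S_B:=\sup_{[0,T]\times B}\varrho(X_t^x)^{-2}|\det\Phi_t^x|^{-1}$. H\"older's inequality, first in $x$ and then in $\omega$, gives \eqref{eq:comp2} with $C_B=(|B|\,\bE S_B^3)^{1/4}$.

For (ii), let $\widetilde D$ be the Malliavin derivative with respect to $\tW$ alone. It annihilates $\cF_\infty^W$-measurable variables and commutes with integration against $W$. The Picard iteration proof of \cite[Theorem 2.2.1]{Nualart} therefore applies without any regularity of the coefficients in $\omega$, and gives $\widetilde D_tX_s=\Phi_s\Phi_t^{-1}\ts_t\mathbf 1_{\{t\le s\}}$. Now apply the chain rule and the duality between $\widetilde D$ and the It\^o integral, conditionally on $\cF^W_\infty$, and use $\ts\ts^+=I_d$.
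\end{proof}

\subsection{Change of Measure and the Regret Identity}\label{sec:change}

The process $\tW$ is a $\bG^\infty$-Wiener process, and $\ts^+b^a$ is bounded. By Girsanov's theorem, $\tW^\alpha:=\tW-\int_0^\cdot\ts_t^+b_t^{\alpha_t}dt$ is a $(\bG^\infty,\bP^\alpha)$-Wiener process on $[0,T]$, and $\bP^\alpha=\bP$ on $\cF_\infty^W$. Thus $W$ and $\tW^\alpha$ are independent Wiener processes under $\bP^\alpha$, and \eqref{eq:ref} becomes \eqref{eq:state} with $\tW^\alpha$ in place of $\tW$. The integral against $W$ is the limit in probability of $\int\sigma_s\,\eps^{-1}(W_{s+\eps}-W_s)\,ds$ under $\bP$, and hence under $\bP^\alpha$. It is therefore the forward integral of \cite{RV}.

All moments of $d\bP^\alpha/d\bP$ are bounded uniformly in $\alpha$, $h$ and $x$. Since $\ts^+b^a$, $f^a$ and $G$ are Lipschitz, $J(\cdot\,;\alpha)$ is continuous uniformly in $\alpha$. Hence $V(h,\cdot)$ is continuous.

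For $\xi\in L^2(\bP)$, let $\cR^h\xi\in\cH_h^2$ be the $\bR^d$-valued process defined by
\[
\bE\int_0^Tu_t\cdot(\cR^h\xi)_t\,dt=\bE\Big[\xi\int_0^T\ts_t^+u_t\cdot d\tW_t\Big]\qquad\text{for all }u\in\cH_h^2.
\]
It is the sensitivity of the mean of $\xi$ to a $\bG^h$-adapted drift. By definition, $(\cR^h\xi)_t=\bE[(\cR^\infty\xi)_t\mid\cG_t^h]$. Moreover $\cF_t\subset\cG_t^h\subset\cF_{t+h}$, so $\bigcap_{h>0}\cG_t^h=\cF_t$. It\^o's isometry and backward martingale convergence give
\begin{equation}\label{eq:R}
\|\cR^h\xi\|_2\le\gamma^{-1/2}\|\xi\|_{L^2},\qquad\lim_{h\downarrow0}\|\cR^h\xi-\cR^0\xi\|_2=0.
\end{equation}

For finite $h$, the filtration $\bG^h$ is generated by $\cF_h^W$ and the Wiener process $(W^h,\tW)$. Every $\xi\in L^2(\cG_T^h)$ therefore has a representation
\begin{equation}\label{eq:rep}
\xi=\bE[\xi\mid\cG_0^h]+\int_0^TZ_t\cdot dW_t^h+\int_0^T\tZ_t\cdot d\tW_t,\qquad\text{and then}\quad\cR^h\xi=(\ts^+)^\top\tZ.
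\end{equation}
For $\alpha\in\cA_h$, the pair $(W^h,\tW^\alpha)$ is a $(\bG^h,\bP^\alpha)$-Wiener process. Taking $\bP^\alpha$-expectations in \eqref{eq:rep} yields
\begin{equation}\label{eq:girsanov}
\bE^\alpha\xi=\bE\,\xi+\bE^\alpha\int_0^Tb_t^{\alpha_t}\cdot(\cR^h\xi)_t\,dt.
\end{equation}

\begin{lem}\label{lem:fixed}
Let $h<\infty$, $k\in\{2,4\}$ and $\xi\in L^k(\cG_T^h)$. Let $g_t(q)$ be $\bG^h$-progressive and $K$-Lipschitz in $q$, with $\|g(0)\|_k<\infty$. There is a unique $q\in\cH_h^k$ such that $q=\cR^h\big(\xi+\int_0^Tg_t(q_t)\,dt\big)$. For every $q'\in\cH_h^k$,
\begin{equation}\label{eq:stab}
\|q-q'\|_k\le C\,\Big\|q'-\cR^h\Big(\xi+\int_0^Tg_t(q_t')\,dt\Big)\Big\|_k,
\end{equation}
where $C$ depends only on $K,\gamma$ and $T$.
\end{lem}

\begin{proof}
Solve in $\bG^h$ the Lipschitz BSDE with terminal value $\xi$ and driver $g_t((\ts_t^+)^\top\tZ_t)$. By \eqref{eq:rep}, $q:=(\ts^+)^\top\tZ$ is a fixed point. The process $q'':=\cR^h(\xi+\int_0^Tg_t(q'_t)\,dt)$ arises in the same way from the BSDE with the frozen driver $g_t(q_t')$. The $L^k$ stability estimate for BSDEs \cite{EPQ,BDHPS} gives
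\[
\|q-q''\|_k\le C\|g(q'')-g(q')\|_k\le CK\|q''-q'\|_k.
\]
This proves \eqref{eq:stab}, which implies uniqueness.
\end{proof}

\begin{prop}\label{prop:regret}
For $h<\infty$, let $p^h\in\cH_h^4$ be the solution of
\begin{equation}\label{eq:ph}
p^h=\cR^h\Theta^h,\qquad\Theta^h:=G(X_T)+\int_0^TH_t(p_t^h)\,dt.
\end{equation}
Then $V(h,x)=\bE\,\Theta^h$, and every $\alpha\in\cA_h$ satisfies
\begin{equation}\label{eq:regret}
V(h,x)-J(x;\alpha)=\bE^\alpha\int_0^T\big[H_t(p_t^h)-b_t^{\alpha_t}\cdot p_t^h-f_t^{\alpha_t}\big]dt.
\end{equation}
In particular, $V$ depends on $(A,b,f)$ only through $H$.
\end{prop}

\begin{proof}
By \eqref{eq:girsanov} with $\xi=\Theta^h$, the right-hand side of \eqref{eq:regret} equals $\bE\,\Theta^h-J(x;\alpha)$. It is nonnegative, and it vanishes for $\alpha_t=\ba(t,X_t,p_t^h)$.
\end{proof}

\section{Asymptotic Analysis}\label{sec:analysis}

By Proposition \ref{prop:regret}, it suffices to expand $p^h$ around the process $p$ of \eqref{eq:objects}. Put
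\[
\phi:=H(\cdot,\cdot,D_xv),\qquad\widetilde\zeta:=\ts^\top D_xv,\qquad\Theta:=G(X_T)+\int_0^T\phi(t,X_t)\,dt,
\]
and
\[
\widetilde\Gamma_t:=D_x\widetilde\zeta(t,X_t),\qquad Q_t:=(D_x\psi+D_x^2v\,\sigma)(t,X_t),\qquad\tQ_t:=(D_x^2v\,\ts)(t,X_t).
\]
The columns satisfy $\Gamma^k=Q^k+D_x\sigma^k\,p$ and $\widetilde\Gamma^k=\tQ^k+D_x\ts^k\,p$.

\subsection{BSDE Representations}

\begin{prop}\label{prop:adjoint}
For almost every $x$, we have $\bE\,\Theta=\bE\,v(0,x)$, and $p$ agrees $dt\otimes\bP$-a.e.\ with a continuous process, still denoted by $p$, such that
\begin{equation}\label{eq:variation}
\Phi_T^\top D_xG(X_T)+\int_t^T\Phi_s^\top D_x\phi(s,X_s)\,ds=\Phi_t^\top p_t+\int_t^T\Phi_s^\top\Gamma_s\,dW_s+\int_t^T\Phi_s^\top\widetilde\Gamma_s\,d\tW_s.
\end{equation}
Moreover, $p_T=D_xG(X_T)$ and
\begin{equation}\label{eq:adjoint}
\begin{split}
-dp_t={}&\Big[D_xb_t^{\alpha_t^*}p_t+D_xf_t^{\alpha_t^*}+\tQ_t\ts_t^+b_t^{\alpha_t^*}+\sum_kD_x\sigma_t^kQ_t^k+\sum_kD_x\ts_t^k\tQ_t^k\Big]dt\\
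&-Q_t\,dW_t-\tQ_t\,d\tW_t.
\end{split}
\end{equation}
For every $k<\infty$, the norms $\|\cdot\|_k$ of $p$, $Q$, $\tQ$, $\Gamma$ and $\widetilde\Gamma$ are bounded by a constant depending only on $k,K,\gamma,T$ and the dimensions.
\end{prop}

\begin{proof}
\emph{Step 1: the envelope formula.} We have
\[
|H(t,x,p)-H(t,x',p')|\le K(1+|p|)|x-x'|+K|p-p'|.
\]
Taking difference quotients shows that $\phi\in\cL^2(H^1_\varrho)$. Fix $(t,\omega)$ outside a null set. On almost every line parallel to a coordinate axis, $D_xv$ and $\phi$ are locally absolutely continuous. Let $z$ be a point at which both are differentiable along the line, and put $a:=\ba(t,z,D_xv(t,z))$. The function $\phi-b^a\cdot D_xv-f^a$ is nonnegative and vanishes at $z$, so its derivative along the line vanishes there. Hence, almost everywhere,
\begin{equation}\label{eq:envelope}
D_x\phi=D_xb^a\,D_xv+D_xf^a+D_x^2v\,b^a,\qquad a=\ba(\cdot,\cdot,D_xv).
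\end{equation}

\emph{Step 2: differentiation along the flow.} Mollify \eqref{eq:SHJB} in $x$ and apply the classical It\^o--Wentzell formula. The mollified fields converge in the spaces of Lemma \ref{lem:BSPDE}, so \eqref{eq:comp1} and \eqref{eq:comp2} allow us to pass to the limit; compare \cite{YT}. For each $t$ and almost every $(\omega,x)$ we obtain
\begin{equation}\label{eq:IW}
v(t,X_t^x)=v(0,x)-\int_0^t\phi(s,X_s^x)\,ds+\int_0^t\zeta(s,X_s^x)\cdot dW_s+\int_0^t\widetilde\zeta(s,X_s^x)\cdot d\tW_s.
\end{equation}
By \eqref{eq:comp2}, the stochastic integrals are martingales for almost every $x$. Taking $t=T$ gives $\bE\,\Theta=\bE\,v(0,x)$.

The fields $v,\phi,\zeta,\widetilde\zeta$ take values in $H^1_\varrho$, and $x\mapsto X_s^x$ is a $C^1$-diffeomorphism. The compositions in \eqref{eq:IW} therefore lie in $H^1_{\rm loc}$ and obey the chain rule. By \eqref{eq:comp1}, the integrands and their gradients are almost surely square integrable on $[0,T]\times B$ for every ball $B$. Test \eqref{eq:IW} against derivatives of functions in $C_c^\infty$ and use the stochastic Fubini theorem. This gives, for each $t$ and almost every $(\omega,x)$,
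\[
\Phi_t^\top p_t=D_xv(0,x)-\int_0^t\Phi_s^\top D_x\phi(s,X_s)\,ds+\int_0^t\Phi_s^\top\Gamma_s\,dW_s+\int_0^t\Phi_s^\top\widetilde\Gamma_s\,d\tW_s.
\]
By Fubini's theorem, for almost every $x$ this identity holds $dt\otimes\bP$-a.e., and almost surely at $t=T$. Its right-hand side defines the continuous version of $p$, and \eqref{eq:variation} follows.

\emph{Step 3: the adjoint equation.} Apply It\^o's formula to $p=\Phi^{-\top}(\Phi^\top p)$. Using \eqref{eq:envelope} and $D_x^2v\,b^a=\tQ\ts^+b^a$, we obtain \eqref{eq:adjoint}. This is a linear BSDE whose coefficients and terminal value are bounded. By \eqref{eq:comp2}, the processes $p,Q,\tQ$ belong to $\cH_0^{3/2}$ for almost every $x$. The equation then gives $\sup_t|p_t|\in L^{3/2}$. A Lipschitz BSDE with data in $L^k$, $k>1$, has a unique $L^k$ solution, and this solution is bounded in terms of the data \cite{BDHPS}. Uniqueness for $k=3/2$ and the estimates for large $k$ give the last assertion.
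\end{proof}

Until the end of Section \ref{sec:proofs}, $x$ lies outside a Lebesgue null set that does not depend on $h$. We set $\Gamma_t:=0$ for $t>T$, and define the $\bF$-martingale
\[
M_t:=\int_0^{t\wedge T}\Phi_s^\top\Gamma_s\,dW_s.
\]

\begin{prop}\label{prop:eta}
For almost every $x$ and every $h\in[0,\infty)$,
\begin{equation}\label{eq:eta}
\cR^h\Theta=p+\eta^h,\qquad\eta_t^h:=\Phi_t^{-\top}\,\bE\big[M_{t+h}-M_t\,\big|\,\cG_t^h\big].
\end{equation}
In particular, $p^0=p$, $V(0,x)=\bE\,v(0,x)$, and $\alpha^*$ is optimal in $\cA_0$.
\end{prop}

\begin{proof}
Approximate $\phi$ in $\cL^2(H^1_\varrho)$ by predictable fields $\phi_j$ that take finitely many values in $C_c^\infty(\bR^d)$. By \eqref{eq:comp2}, along a subsequence and for almost every $x$,
\[
\|(\phi_j-\phi)(\cdot,X)\|_{3/2}+\|(D_x\phi_j-D_x\phi)(\cdot,X)\|_{3/2}\to0.
\]
Let $u$ be bounded and $\bG^h$-progressive. Apply \eqref{eq:ibp} to $G$ and to $\phi_j(s,\cdot)$, integrate in $s$, and let $j\to\infty$. The limit is justified because the stochastic integral in \eqref{eq:ibp} and the suprema of $|\Phi|$ and $|\Phi^{-1}|$ have all moments. We get
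\[
\bE\Big[\Theta\int_0^T\ts_t^+u_t\cdot d\tW_t\Big]=\bE\int_0^Tu_t\cdot\Phi_t^{-\top}\Big(\Phi_T^\top D_xG(X_T)+\int_t^T\Phi_s^\top D_x\phi(s,X_s)\,ds\Big)dt.
\]
By \eqref{eq:variation}, this means that
\[
(\cR^h\Theta)_t=p_t+\Phi_t^{-\top}\,\bE\Big[M_T-M_t+\int_t^T\Phi_s^\top\widetilde\Gamma_s\,d\tW_s\,\Big|\,\cG_t^h\Big].
\]
The integral against $\tW$ has conditional mean zero, since $\tW$ is a $\bG^h$-Wiener process. So does $M_T-M_{t+h}$, since $\cG_t^h\subset\cF_{t+h}$. This proves \eqref{eq:eta}. As $\eta^0=0$, the process $p$ solves \eqref{eq:ph} for $h=0$. The remaining claims follow from Propositions \ref{prop:regret} and \ref{prop:adjoint}.
\end{proof}

\subsection{Expansion Estimates}

\begin{lem}\label{lem:eta}
With $C$ depending only on $K,\gamma,T$ and the dimensions,
\[
\|\eta^h\|_4\le C\sqrt h,\qquad\|\Gamma N^h\|_4\le C,\qquad\lim_{h\downarrow0}\big\|h^{-1/2}\eta^h-\Gamma N^h\big\|_2=0.
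\]
\end{lem}

\begin{proof}
We use the energy inequality for optional projections: for $c\ge0$,
\[
\bE\Big(\int_0^T\bE[c_t\mid\cG_t^h]\,dt\Big)^2\le4\,\bE\Big(\int_0^Tc_t\,dt\Big)^2.
\]
Together with the inequalities of Jensen and H\"older, it gives
\[
\|\eta^h\|_4^2\le2\,\Big\|\sup_t|\Phi_t^{-1}|^2\Big\|_{L^4}\Big\|\int_0^T|M_{t+h}-M_t|^2dt\Big\|_{L^4}.
\]
The last integral equals $\int_0^h\sum_{j\ge0}|M_{s+(j+1)h}-M_{s+jh}|^2ds$. For each $s$, the sum is the quadratic variation of a discrete martingale. By Burkholder's inequality, its $L^4$ norm is at most $C\|M_T\|_{L^8}^2\le C$. This proves the first estimate.

Next put $I:=\int_0^T|\Gamma_t|^2dt$ and $I':=\int_0^T|\Gamma_t|^2|N_t^h|^8dt$. Since $N_t^h$ is independent of $\Gamma_t$, we have $\bE I'=C\,\bE I$. H\"older's inequality gives $\int_0^T|\Gamma_tN_t^h|^2dt\le I^{3/4}(I')^{1/4}$. Hence $\|\Gamma N^h\|_4^4\le(\bE I^3)^{1/2}(\bE I')^{1/2}\le C$.

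Finally put $\widehat\Gamma:=\Phi^\top\Gamma$, extended by zero after $T$. Since $\Gamma_tN_t^h$ is $\cG_t^h$-measurable,
\[
\eta_t^h-\sqrt h\,\Gamma_tN_t^h=\bE\Big[\int_t^{t+h}\Phi_t^{-\top}\big(\widehat\Gamma_s-\widehat\Gamma_t\big)dW_s\,\Big|\,\cG_t^h\Big].
\]
By Jensen's inequality and It\^o's isometry,
\[
\big\|h^{-1/2}\eta^h-\Gamma N^h\big\|_2^2\le\bE\Big[\sup_t|\Phi_t^{-1}|^2\;\frac1h\int_0^h\!\!\int_0^T\big|\widehat\Gamma_{t+s}-\widehat\Gamma_t\big|^2dt\,ds\Big].
\]
The averaged integral is at most $4\int_0^T|\widehat\Gamma_t|^2dt$. It tends to zero almost surely, by continuity of translations in $L^2(\bR)$. Dominated convergence completes the proof.
\end{proof}

Apply \eqref{eq:stab} to \eqref{eq:ph} with $q'=p$. By \eqref{eq:eta} and Lemma \ref{lem:eta},
\begin{equation}\label{eq:apriori}
\|p^h-p\|_4\le C\|\eta^h\|_4\le C\sqrt h.
\end{equation}
We now identify the leading term. The driver $\bar g$ of \eqref{eq:gbar} is $K$-Lipschitz, and $|\bar g_t(0)|\le K|\Gamma_t|$. Let $\bar p\in\cH_0^2$ solve
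\[
\bar p=\cR^0\bar\Theta,\qquad\bar\Theta:=\int_0^T\bar g_t(\bar p_t)\,dt.
\]
This is \eqref{eq:U} written as a fixed point, so $\cK(x)=\bE\,\bar\Theta$.

\begin{thm}\label{thm:gradient}
Under Assumption \ref{ass:data}, for almost every $x$,
\[
\lim_{h\downarrow0}\Big\|\frac{p^h-p}{\sqrt h}-\Gamma N^h-\bar p\Big\|_2=0,\qquad\lim_{h\downarrow0}\Big\|\frac{\Theta^h-\Theta}{\sqrt h}-\bar\Theta\Big\|_{L^2}=0.
\]
\end{thm}

\begin{proof}
Put $q^h:=p+\sqrt h\,(\Gamma N^h+\bar p)\in\cH_h^2$. For $y\in\bR^m$, define the $\bF$-progressive processes
\[
F_t^h(y):=\frac{H_t\big(p_t+\sqrt h\,(\Gamma_ty+\bar p_t)\big)-H_t(p_t)}{\sqrt h},\qquad F_t(y):=\max_{a\in A_t^*}b_t^a\cdot(\Gamma_ty+\bar p_t).
\]
By Danskin's formula for the directional derivative of a maximum, $F^h\to F$ pointwise. Both are bounded by $K(|\Gamma_t||y|+|\bar p_t|)$, so the convergence also holds in $L^2(\bP\otimes dt\otimes\nu)$. Since $N_t^h$ has law $\nu$ and is independent of $\cF_t$, it follows that
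\[
\int_0^T(F_t^h-F_t)(N_t^h)\,dt\to0\quad\text{in }L^2(\bP).
\]
The variable $\Delta_t:=F_t(N_t^h)-\bar g_t(\bar p_t)$ is $\cF_{t+h}$-measurable and satisfies $\bE[\Delta_t\mid\cF_t]=0$. Hence $\bE[\Delta_s\Delta_t]=0$ for $|t-s|\ge h$, and
\[
\bE\Big(\int_0^T\Delta_t\,dt\Big)^2\le2h\,\bE\int_0^T\Delta_t^2\,dt\le2h\,\|F\|^2_{L^2(\bP\otimes dt\otimes\nu)}.
\]
Consequently $\bar\Theta^h:=\int_0^TF_t^h(N_t^h)\,dt$ converges to $\bar\Theta$ in $L^2(\bP)$.

By construction, $G(X_T)+\int_0^TH_t(q_t^h)\,dt=\Theta+\sqrt h\,\bar\Theta^h$. By \eqref{eq:eta}, the defect of $q^h$ in equation \eqref{eq:ph} is therefore
\[
q^h-\cR^h\big(\Theta+\sqrt h\,\bar\Theta^h\big)=\big(\sqrt h\,\Gamma N^h-\eta^h\big)+\sqrt h\,\big(\cR^0\bar\Theta-\cR^h\bar\Theta^h\big).
\]
Its $\|\cdot\|_2$ norm is $o(\sqrt h)$, by Lemma \ref{lem:eta} and \eqref{eq:R}. Estimate \eqref{eq:stab} gives $\|p^h-q^h\|_2=o(\sqrt h)$, which is the first claim. The second follows from $|\Theta^h-\Theta-\sqrt h\,\bar\Theta^h|\le K\int_0^T|p_t^h-q_t^h|\,dt$.
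\end{proof}

\subsection{Proofs of Theorems \ref{thm:smooth} and \ref{thm:rough}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
We have $V(h,x)-V(0,x)=\bE[\Theta^h-\Theta]$. By \eqref{eq:apriori}, this is at most $C\sqrt h$ for almost every $x$, and hence for every $x$ by continuity. The limit follows from Theorem \ref{thm:gradient}.

Apply \eqref{eq:girsanov} with $h=0$, $\xi=\bar\Theta$ and $\alpha=\alpha^*$. Since $\nu$ is centered,
\[
\cK(x)=\bE^*\int_0^T\!\!\int_{\bR^m}\max_{a\in A_t^*}\big(b_t^a-b_t^{\alpha_t^*}\big)\cdot(\Gamma_ty+\bar p_t)\,\nu(dy)\,dt.
\]
The integrand is nonnegative and continuous in $y$. Suppose that $\cK(x)=0$. Then, $dt\otimes\bP$-a.e., each affine function $y\mapsto(b_t^a-b_t^{\alpha_t^*})\cdot(\Gamma_ty+\bar p_t)$ with $a\in A_t^*$ is nonpositive on $\bR^m$. Its gradient $\Gamma_t^\top(b_t^a-b_t^{\alpha_t^*})$ must vanish. Conversely, if all these gradients vanish, then $\bar g_t(0)=0$. Uniqueness gives $\bar p=0$ and $\bar\Theta=0$.
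\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Under Assumption \ref{ass:smooth}, $b_t^a=D_pH_t(p_t)$ for every $a\in A_t^*$. Put
\[
B_t(u):=H_t(p_t+u)-H_t(p_t)-D_pH_t(p_t)\cdot u.
\]
Then
\begin{equation}\label{eq:B}
0\le B_t(u)\le\tfrac L2|u|^2,\qquad|B_t(u)-B_t(u')|\le L\,(|u|+|u'|)\,|u-u'|.
\end{equation}
Since $\alpha^*\in\cA_h$ and $J(x;\alpha^*)=V(0,x)$, identity \eqref{eq:regret} reads
\begin{equation}\label{eq:gap}
V(h,x)-V(0,x)=\bE^*\int_0^TB_t(p_t^h-p_t)\,dt.
\end{equation}
By \eqref{eq:B}, the Cauchy--Schwarz inequality and \eqref{eq:apriori}, this is at most $C\|p^h-p\|_4^2\le Ch$. The bound extends to every $x$ by continuity.

\emph{Proof of (i).} Here $\bar g_t(0)=0$, so $\bar p=0$. Put $w^h:=h^{-1/2}(p^h-p)-\Gamma N^h$. Theorem \ref{thm:gradient} gives $\|w^h\|_2\to0$, while $\|w^h\|_4$ is bounded by Lemma \ref{lem:eta} and \eqref{eq:apriori}. By interpolation, $\|w^h\|_3\to0$. The densities $d\bP^\alpha/d\bP$ are bounded in $L^3$, so
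\begin{equation}\label{eq:w}
\sup_{\alpha\in\cA_h}\bE^\alpha\int_0^T|w_t^h|^2dt\le C\|w^h\|_3^2\to0.
\end{equation}
By \eqref{eq:B} and \eqref{eq:w}, replacing $p_t^h-p_t$ by $\sqrt h\,\Gamma_tN_t^h$ in \eqref{eq:gap} creates an error $o(h)$. Under $\bP^*$, the process $W$ is still an $\bF$-Wiener process. Therefore
\begin{equation}\label{eq:gap2}
V(h,x)-V(0,x)=\bE^*\int_0^T\!\!\int_{\bR^m}B_t\big(\sqrt h\,\Gamma_ty\big)\,\nu(dy)\,dt+o(h).
\end{equation}
The linear part of $B_t$ has $\nu$-mean zero, so this is \eqref{eq:smoothing}. Dominated convergence, with the bound in \eqref{eq:B}, gives \eqref{eq:I}.

\emph{Proof of (ii).} The pair $(e^n,\chi^n):=(v-v^n,\psi-\psi^n)$ solves the equation of Lemma \ref{lem:BSPDE} with $g=0$ and
\[
F=\big[H(\cdot,\cdot,D_xv)-b^{a^n}\cdot D_xv-f^{a^n}\big]+b^{a^n}\cdot D_xe^n.
\]
For $n\ge1$ we have $|F|\le2K|D_xe^{n-1}|+K|D_xe^n|$. Let $y_n(t)$ be the left-hand side of \eqref{eq:L2} for this pair. Then $y_n(t)\le C\int_t^T(y_n+y_{n-1})\,ds$. Gronwall's lemma gives $y_n(t)\le C'\int_t^Ty_{n-1}\,ds$, and so $y_n(0)\le\sup_ty_0(t)\,(C'T)^n/n!$.

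Put $\delta_t^n:=\big(|D_xe^n|+|D_x(\chi^n+\sigma^\top D_xe^n)|\big)(t,X_t)$. By \eqref{eq:comp2}, the function $x\mapsto\sum_ne^{3n}\|\delta^n\|_{3/2}^{3/2}$ is locally integrable. Hence, for almost every $x$,
\begin{equation}\label{eq:delta}
\|\delta^n\|_{3/2}\le C(x)\,e^{-2n}\qquad\text{for all }n.
\end{equation}

Let $h\le1$ and $\widehat p_t:=D_x\widehat v(t,X_t)$. Then
\[
|p_t^h-\widehat p_t|\le\sqrt h\,|w_t^h|+\delta_t^n\,(1+|N_t^h|).
\]
For $\alpha=\alpha^{n,h}$, the integrand in \eqref{eq:regret} equals $H_t(p_t^h)-H_t(\widehat p_t)-D_pH_t(\widehat p_t)\cdot(p_t^h-\widehat p_t)$. It is at most
\[
\min\Big\{\tfrac L2|p_t^h-\widehat p_t|^2,\;2K|p_t^h-\widehat p_t|\Big\}\le2Lh\,|w_t^h|^2+4K\delta_t^n\,(1+|N_t^h|).
\]
By \eqref{eq:w}, the first term contributes $o(h)$ to \eqref{eq:regret}, uniformly in $n$. By H\"older's inequality and the independence of $N_t^h$ and $\delta_t^n$ under $\bP$, the second contributes at most $C\|\delta^n\|_{3/2}$. By \eqref{eq:delta}, this is $O(h^2)$ for $n\ge\log(1/h)$.
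\end{proof}

The proof also shows that, for a nondegenerate Hamiltonian, the slope at $h=0$ decides whether any foresight is useful.

\begin{cor}
Let Assumptions \ref{ass:data} and \ref{ass:smooth} hold, and let $H$ be twice differentiable in $p$ with $D_p^2H$ positive definite. For almost every $x$, we have $\cI(x)=0$ if and only if $V(T,x)=V(0,x)$.
\end{cor}

\begin{proof}
If $\cI(x)=0$, then $\Gamma=0$ and $\eta^T=0$. By \eqref{eq:apriori}, $p^T=p$, so $V(T,x)=V(0,x)$. The converse holds because $V$ is nondecreasing in $h$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:additive} and Degenerate Noise}

\begin{proof}[Proof of Theorem \ref{thm:additive}]
\emph{Step 1: the slope when $\sigma=0$.} Suppose that $\sigma=0$ and that Assumption \ref{ass:smooth} holds. Then $\Gamma=Q$, and \eqref{eq:adjoint} becomes
\[
-dp_t=\Big[D_xb_t^{\alpha_t^*}p_t+D_xf_t^{\alpha_t^*}+\sum_kD_x\ts_t^k\tQ_t^k\Big]dt-\Gamma_t\,dW_t-\tQ_t\,d\tW_t^{\alpha^*}.
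\]
The matrix $\ts^+$ no longer appears. Put $y(t)^2:=\bE^*|p_t|^2+\bE^*\int_t^T|\Gamma_s|^2ds$, with $y\ge0$. Apply It\^o's formula to $|p|^2$ and use
\[
2p\cdot\sum_kD_x\ts^k\tQ^k\le2L_{\ts}|p||\tQ|\le L_{\ts}^2|p|^2+|\tQ|^2.
\]
This gives $y(t)^2\le L_G^2+2\int_t^T(\kappa y^2+L_fy)\,ds$. For $\eps>0$, let $z(t)^2$ be the right-hand side plus $\eps$. Then $-z'\le\kappa z+L_f$. Integrating and letting $\eps\downarrow0$, we find $y(0)\le\Lambda$. By \eqref{eq:B} and \eqref{eq:gap2}, for almost every $x$,
\begin{equation}\label{eq:slope}
\limsup_{h\downarrow0}\frac{V(h,x)-V(0,x)}h\le\frac L2\,\bE^*\int_0^T|\Gamma_t|^2dt\le\frac12L\Lambda^2.
\end{equation}

\emph{Step 2: proof of (i).} The $r$-shifted problem satisfies Assumptions \ref{ass:data} and \ref{ass:smooth} with the same $K,\gamma,L$ and $\Lambda$. Its uncontrolled state is $X-S$, and its filtration with foresight $h$ is $\bG^{r+h}$. Its value with foresight $h$ is therefore $V(r+h,x)$. Theorem \ref{thm:smooth} gives
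\[
0\le V(r+h,x)-V(r,x)\le Ch,
\]
with $C$ independent of $r$, $h$ and $x$.

Let $\varphi$ be a compactly supported probability density. The function $r\mapsto\int V(r,x)\varphi(x)\,dx$ is Lipschitz. By \eqref{eq:slope} for the shifted problems and the reverse Fatou lemma, its upper right derivative is at most $\frac12L\Lambda^2$ at every $r$. Hence \eqref{eq:sharp1} holds after integration against $\varphi$. It holds at every $x$ because $V$ is continuous in $x$.

Suppose now that $H$ has second directional derivatives. The upper right derivative $\partial^+V(r,x)$ in $r$ is bounded and jointly measurable, and $V(h,x)-V(0,x)=\int_0^h\partial^+V(r,x)\,dr$. By \eqref{eq:I} for the shifted problem, $\partial^+V(r,\cdot)=\cI_r$ almost everywhere, for each $r$. This proves \eqref{eq:curve}.

\emph{Step 3: proof of (ii).} We may assume that $h,\beta,\Lambda>0$. Replace $A$ by the compact space of probability measures $\mu$ on $A$. For $\eps\ge0$, put
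\[
b^\mu:=\int_Ab^a\,\mu(da),\qquad f_\eps^\mu:=\int_Af^a\,\mu(da)-\frac\eps2|b^\mu|^2.
\]
These data satisfy Assumption \ref{ass:data}. Let $H^\eps$ and $V^\eps$ be their Hamiltonian and value. Since $H^0=H$, Proposition \ref{prop:regret} gives $V^0=V$. Therefore
\[
V-\tfrac12\eps\beta^2T\le V^\eps\le V.
\]
For $\eps>0$, the function $H^\eps(t,x,\cdot)$ is the conjugate of an $\eps$-strongly convex function, so its gradient is $\eps^{-1}$-Lipschitz. The reward $f_\eps^\mu$ is $(L_f+\eps\beta L_b)$-Lipschitz in $x$. Applying \eqref{eq:sharp1} to $V^\eps$, we obtain
\[
V(r+h,x)-V(r,x)\le\frac{\eps\beta^2T}2+\frac h{2\eps}\big(\Lambda+\eps\beta L_bTe^{\kappa T}\big)^2.
\]
The choice $\eps=\Lambda\beta^{-1}\sqrt{h/T}$ gives \eqref{eq:sharp2}.

\emph{Step 4: sharpness.} Take $m=1$, $\sigma=0$, $\ts=I_d$, $A=\{a\in\bR^d:|a|\le\beta\}$ and $b^a=a$. Let $f$ be independent of $x$, and let $G(x)=\xi\cdot x$ with $|\xi|=\Lambda$. This is consistent with the definition of $\Lambda$, since $\kappa=L_f=0$. Put $\xi_t:=\bE[\xi\mid\cF_t^W]$. The operator $\cR^h$ annihilates $\cF_\infty^W$-measurable variables, and $(\cR^h(\xi\cdot\tW_T))_t=\xi_{t+h}$. Thus $p_t^h=\xi_{t+h}$ solves \eqref{eq:ph}, and
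\[
V(h,x)-V(0,x)=\bE\int_0^T\big[H_t(\xi_{t+h})-H_t(\xi_t)\big]dt.
\]

For \eqref{eq:sharp1}, take $d=1$, $\beta=L\Lambda$, $f^a=-a^2/(2L)$ and $\xi=\Lambda\operatorname{sign}(W_T-W_{T/2})$. Then Assumption \ref{ass:smooth} holds, and $H(p)=Lp^2/2$ for $|p|\le\Lambda$. For $h\le T/2$, the gain equals
\[
\frac L2\Big(\int_T^{T+h}\bE\,\xi_t^2\,dt-\int_0^h\bE\,\xi_t^2\,dt\Big)=\frac12L\Lambda^2h.
\]

For \eqref{eq:sharp2}, take any $d$, put $h=T/d$, and fix $\tau\in(0,h)$. Let
\[
\xi^i=\Lambda d^{-1/2}\operatorname{sign}(W_{ih}-W_{ih-\tau}),\quad i=1,\dots,d,\qquad f^a(t)=-a\cdot\xi_t.
\]
Then $H_t(p)=\beta|p-\xi_t|$. For $t\in[(i-1)h,ih-\tau]$ we have $|\xi_{t+h}-\xi_t|=\Lambda d^{-1/2}$. The gain is therefore at least $\beta\Lambda\sqrt d\,(h-\tau)$, which tends to $\beta\Lambda\sqrt{Th}$ as $\tau\downarrow0$. Since $L_b=0$, this is the right-hand side of \eqref{eq:sharp2}.
\end{proof}

When $\sigma$ does not depend on $x$, equation \eqref{eq:state} is a Lipschitz SDE for $X-S$ driven by $\tW$. It has a unique strong solution for every $\alpha\in\cA_h$, even if $\ts$ is degenerate. Let $V^{\rm s}(h,x)$ be the supremum over $\cA_h$ of the resulting expected reward under $\bP$.

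\begin{cor}\label{cor:degenerate}
Let Assumption \ref{ass:data}(i)--(ii) hold, and suppose that $\sigma$ does not depend on $x$. Then $V^{\rm s}$ satisfies \eqref{eq:sharp2}. Under Assumption \ref{ass:smooth} it also satisfies \eqref{eq:sharp1}.
\end{cor}

\begin{proof}
Suppose first that Assumption \ref{ass:data}(iii) holds. We claim that $V^{\rm s}=V$. Both gain functionals are continuous under convergence of controls in $dt\otimes\bP$-measure. Both suprema may therefore be restricted to controls that are constant on the intervals of a deterministic grid, since these are dense \cite[Lemma 3.2.6]{Krylov}.

Take such a control in the weak formulation. On each grid interval, $X-S$ solves a Lipschitz SDE driven by $\tW^\alpha$, with an action fixed at the left endpoint. By induction over the intervals, $X$, $\tW$ and $\alpha$ are adapted to $(\cF^W_{t+h}\vee\cF_t^{\tW^\alpha})$. Hence $J(x;\alpha)$ is the reward of a strong control.

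Conversely, take such a control in the strong formulation, and put $\widehat W:=\tW+\int_0^\cdot\ts^+b^{\alpha_t}dt$, with the coefficients evaluated along the controlled state. After a Girsanov change of measure, the state solves \eqref{eq:ref} with $\widehat W$ in place of $\tW$. The same induction shows that $\tW$ and $\alpha$ are adapted to $(\cF^W_{t+h}\vee\cF_t^{\widehat W})$. The reward is thus that of a weak control, and the claim follows.

In general, replace $\ts$ by $(\ts,\eps I_d)$ and add $d$ independent components to $\tW$. The constants in \eqref{eq:sharp1} and \eqref{eq:sharp2} are unchanged. By Gronwall's lemma, the strong value differs by $O(\eps)$ from its value at $\eps=0$. At $\eps=0$ the additional noise only randomizes the control, and conditioning on it shows that the value is $V^{\rm s}$. Apply Theorem \ref{thm:additive} and let $\eps\downarrow0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

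The martingale field of the SHJB equation has a direct meaning for the control problem: the spatial gradient of $\psi+\sigma^\top D_xv$ determines the marginal value of foresight. When $D_pH$ is Lipschitz, the same gradient converts the output of policy iteration into a control that is optimal, up to $o(h)$, among those with foresight $h$. When $W$ enters additively, integrating the marginal value gives sharp bounds that survive the loss of ellipticity.

Three points are left open. The expansions are proved for almost every initial state, although the bounds hold for all of them. Theorem \ref{thm:additive} is not proved for state-dependent $\sigma$, where the shifted problem is no longer of the form \eqref{eq:SHJB}. Finally, for bang-bang problems in which ties occur on a $dt\otimes\bP$-null set, Theorem \ref{thm:rough} gives only a gain of $o(\sqrt h)$. For regular coefficients we expect a gain of order $h$, expressed through the local time of the switching function.

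\end{document}
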